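# How Far Can Misspecification Inflate Model Uncertainty? A One-Half Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Shi (2024) measure model uncertainty by the entropy of the posterior probabilities of $M$ factor models, scaled to lie in $[0,1]$. We determine how much of this measure misspecification can produce. Suppose that a correctly specified sample, of any fixed fraction of the actual length, would leave an average measure of at most $s+o(1)$ among the fitted models. We prove that the observed measure is then at most $(1+s)/2+o_P(1)$ as $M\to\infty$, whatever factors are omitted. Returns may be non-Gaussian and dependent, and their covariance may be estimated. We require that the number of assets and the Fisher information of the sample mean be $O(\log M)$. We also require log marginal likelihoods of bounded curvature, which we verify for $g$-priors and their mixture. When $s=0$, the posterior is carried by at most $M^{1/2+o(1)}$ models. We also give a finite-sample bound on the expected measure. For every $s<1$, a single omitted factor attains the limit in a Gaussian economy whose models choose one of two variants from each factor category.

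**Keywords:** Model Uncertainty, Omitted Factors, Misspecification, Posterior Entropy, Blaschke–Santaló Inequality

**JEL Classification Codes:** C11, C52, G12

## 1 Introduction

A posterior that spreads over many asset pricing models admits two readings. The data may be too weak to tell the models apart. Or the models may be easy to tell apart, but all wrong to a similar degree. The first reading calls for more data, and the second for different models. How much of the measured uncertainty can be of the second kind?

Huang and Shi (2024) raise this question for their entropy measure $\mathcal E$, which averages 0.70 in US data. Their Proposition 7 bounds its limit by $(p-p_0)/p$, where $p_0$ of the $p$ candidate factors belong to the true stochastic discount factor (SDF). That bound depends on the unknown $p_0$ and is empty when $p_0=0$. It also fixes the economy while the sample grows, so it does not cover models that are nearly tied in the sample at hand.

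We give a bound that does not refer to the true SDF. It compares $\mathcal E$ with a benchmark computed from the fitted models: the uncertainty that would remain if one of them were exactly right. Our main result, Proposition 4, says that if this benchmark is asymptotically at most $s$, then

$$
\mathcal E\le \frac{1+s}{2}+o_P(1).
$$

Misspecification can therefore move the measure at most halfway from the benchmark to its maximum. The result holds as the number $M$ of models grows. It assumes that log marginal likelihoods have bounded curvature, and that the number of assets and the Fisher information of the sample mean are $O(\log M)$. Expected returns are unrestricted. Proposition 3 gives a finite-sample bound in expectation, with explicit error terms.

The intuition is a counting argument. Suppose that the posterior is shared by $k$ models with clearly different implications. Their posterior odds must then be sensitive to sampling noise, so another sample would favor another group. We show that about $k$ such groups are needed to cover the likely samples. Hence $k^2$ cannot much exceed $M$.

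The constant one-half cannot be improved. Proposition 5 constructs Gaussian economies in which one omitted factor raises the measure from at most $s$ to $(1+s)/2$. Each model there takes one of two variants from every factor category. Our upper bounds also cover the unrestricted list of all $2^p$ subsets, but we do not know whether that list attains them.

**Literature.** We build on Bayesian comparisons of factor models (Barillas and Shanken, 2018; Bryzgalova, Huang, and Julliard, 2023; Huang and Shi, 2024). Berk (1966) and Kleijn and van der Vaart (2006) study where a misspecified posterior concentrates. Yang and Zhu (2018), Oelrich et al. (2020), and Huggins and Miller (2023) show that misspecified model probabilities can be overconfident and hard to reproduce. We ask how diffuse they can be when there are many models.

The closest mathematical work characterizes Gaussian maxima, soft maxima, and entropic transport values through information quantities (Chu and Raginsky, 2026; Liu, 2026; Zadik, 2026; arXiv:2612.49174). It concerns scores that are linear in exactly Gaussian noise, a special case for which we claim no priority. Factor model comparison involves nonlinear scores, because risk prices are estimated, and returns need not be Gaussian. We handle both features, and we bound the realized entropy as well as its mean.

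Our main tool is Fathi's (2018) transport form of the Blaschke–Santaló inequality. For Gaussian noise, Lemma A.1 reduces to the reverse log-Sobolev inequality of Artstein-Avidan, Klartag, Schütt, and Werner (2012). The geometry of our example is that of Fisher's circle model (see Efron, 1978).

## 2 Measuring Contamination: Theory and Method

### 2.1 Prior Specification and Posterior Probabilities

We observe excess returns $R_1,\dots,R_T\in\mathbb R^n$, with sample mean $\bar R$ and residuals $W=(R_t-\bar R)_{t\le T}$. Let $\widehat\Sigma$ be a positive definite matrix that depends only on $W$. It may be a fixed matrix or the sample covariance. Define

$$
y=\sqrt T\,\widehat\Sigma^{-1/2}\bar R .
$$

There are $M\ge2$ models, indexed by $\gamma$, and we write $N=\log M$. Model $\gamma$ has $p_\gamma$ factors, which are portfolios with linearly independent weight vectors collected in a matrix $F_\gamma$. Let $P_\gamma$ be the orthogonal projection onto the range of $\widehat\Sigma^{1/2}F_\gamma$. Then $|P_\gamma y|^2/T$ is the model's maximal in-sample squared Sharpe ratio. In Huang and Shi (2024), one can take the $n=p$ candidate factors as the assets.

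Under the $g$-prior (Zellner, 1986), with $c=g/(1+g)$, the Bayes factor against the null model is

$$
\mathrm{BF}_\gamma=(1-c)^{p_\gamma/2}\exp\left(c|P_\gamma y|^2/2\right).
$$

The mixture of $g$-priors (Liang et al., 2008; Huang and Shi, 2024) integrates this expression over $c$ uniform on $(0,1)$. Given positive prior probabilities $\pi_\gamma$, put $\ell_\gamma=\log(\pi_\gamma\mathrm{BF}_\gamma)$ and

$$
w_\gamma=\frac{e^{\ell_\gamma}}{\sum_{\gamma'}e^{\ell_{\gamma'}}},\qquad
H(w)=-\sum_\gamma w_\gamma\log w_\gamma,\qquad
\mathcal E=\frac{H(w)}{N}.
$$

We write $\bar w=\mathbb E[w]$ for the posterior averaged over repeated samples. All expectations are taken under the true distribution.

Our upper bounds apply to any scores $\ell_\gamma(y,W)$ with the following property. Derivatives are taken in $y$.

**Assumption 1.** *(Bounded curvature) Each $\ell_\gamma$ is twice continuously differentiable in $y$, and $0\preceq\nabla^2\ell_\gamma\preceq L I$ for a constant $L$.*

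Define $m_\gamma=\nabla\ell_\gamma$. Under either prior, $m_\gamma=\sqrt T\,\widehat\Sigma^{1/2}F_\gamma\widehat b_\gamma$, where $\widehat b_\gamma$ is the posterior mean of the risk prices. Thus $|m_\gamma-m_{\gamma'}|^2/T$ is the variance, under $\widehat\Sigma$, of the difference between two fitted SDFs. We call $m_\gamma$ the fitted model.

**Proposition 1.** *Assumption 1 holds with $L=1$ under the $g$-prior and with $L=2$ under the mixture of $g$-priors. Under the mixture, also $|m_\gamma-P_\gamma y|\le(p_\gamma+2)/|P_\gamma y|$.*

### 2.2 The Data-Generating Process

We do not assume that any model is correct, or that any candidate factor enters the true SDF. We ask only that the sample mean contain some noise.

**Assumption 2.** *(Finite Fisher information) Given $W$, the vector $y$ has a positive, continuously differentiable density $f(\cdot\mid W)$, and*

$$
\mathcal J=\mathbb E\,|\nabla\log f(y\mid W)|^2<\infty .
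$$

Suppose that the whole sample has a positive smooth density $f_T$, and let $S=\sum_t\nabla_{R_t}\log f_T$. Then $\mathcal J=\mathbb E[S^\top\widehat\Sigma S]/T$. This is the information per period about a common shift in returns. Two examples give its size.

- For i.i.d. Gaussian returns and the sample covariance (with divisor $T>n$), $\mathcal J=n(T-1)/T$.
- For independent returns with location Fisher information matrices $J_t$ and a fixed $\widehat\Sigma$, $\mathcal J=T^{-1}\sum_t\operatorname{tr}(\widehat\Sigma J_t)$. This allows heavy tails and arbitrary deterministic variation in expected returns.

Assumption 2 itself does not require independence over time.

### 2.3 A Benchmark without Misspecification

Hold the data fixed, and draw a model $G'$ from a probability vector $a$. Suppose that its fitted version is exactly right, and that we see $\kappa T$ new Gaussian observations from it. Their standardized mean is $\sqrt\kappa\,m_{G'}+Z'$, with $Z'$ standard normal. The average measure that remains is the scaled conditional entropy

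$$
\mathcal R_\kappa(a)=\frac1N\,H\left(G'\mid\sqrt\kappa\,m_{G'}+Z'\right),
\qquad
\overline{\mathcal R}_\kappa=\max_a\mathcal R_\kappa(a).
$$

Both quantities are functions of the observed data, and neither involves misspecification. They are small when few fitted SDFs are close together. To make this precise, let

$$
\mathcal N(d)=\max_\gamma\#\{\gamma':|m_\gamma-m_{\gamma'}|\le d\}.
$$

**Proposition 2.** *For all $\kappa,d>0$,*

$$
\overline{\mathcal R}_\kappa\le\frac{\log\mathcal N(d)+\log2}{N}+Me^{-\kappa d^2/8}.
$$

## 3 Econometric Properties

### 3.1 Finite Samples

**Proposition 3.** *(Contamination in finite samples) Under Assumptions 1 and 2, for every $\kappa>0$ with $\kappa L<1$,*

$$
\mathbb E[\mathcal E]\le\frac{H(\bar w)}{2N}+\frac{\mathbb E[\mathcal R_\kappa(w)]}{2}
+\frac{(\kappa L)^2\,n}{32(1-\kappa L)N}
+\frac{\kappa\mathcal J}{2N}+\sqrt{\frac{\kappa\mathcal J}{8N}} .\tag{1}
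$$

*The first term is at most $1/2$. Suppose that, in place of Assumption 2, $y=u+\sqrt\kappa Z$ with $Z$ standard normal and independent of $(u,W)$. Then (1) holds with the last two terms deleted.*

The second case covers independent Gaussian returns with known covariance and arbitrary deterministic means, for every $\kappa\le1$ with $\kappa L<1$. Under the mixture of $g$-priors and the list of all $2^p$ models, the choice $\kappa=1/4$ gives

$$
\mathbb E[\mathcal E]\le\tfrac12+\tfrac12\,\mathbb E[\mathcal R_{1/4}(w)]+0.023 .
$$

This holds for every $p$, every sample size, every nonsingular factor covariance, and every set of omitted factors.

The empirical list of Huang and Shi (2024) has $n=14$ and $M=5{,}184$, and the constant is then $0.026$. In this Gaussian setting, an expected measure of $0.70$ forces $\mathbb E[\mathcal R_{1/4}(w)]\ge0.34$. Omitted factors alone cannot explain such a reading.

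### 3.2 Many Models

An empirical reading of $\mathcal E$ is a single realization, so we also need a statement in probability. Consider any sequence of problems with $M\to\infty$. The sample size, factors, priors, and true distribution may all change along it.

**Proposition 4.** *(The one-half law) Suppose that Assumptions 1 and 2 hold, with $L$ bounded and $n+\mathcal J=O(N)$. Let $s\in[0,1]$, and suppose that*

$$
\overline{\mathcal R}_\kappa\le s+o_P(1)\quad\text{for every fixed }\kappa>0.\tag{2}
$$

*Let $G$ be a model drawn from the posterior $w$. Then*

$$
\mathbb E\left[\left(2\log\frac1{w_G}-\log\frac1{\bar w_G}-sN\right)_+\right]=o(N).\tag{3}
$$

*Consequently:*

1. *(Entropy) $\mathcal E\le(1+s)/2+o_P(1)$.*
2. *(Credible sets) For every $\varepsilon>0$, the total posterior probability of the $\lceil M^{(1+s)/2+\varepsilon}\rceil$ most probable models converges to one in probability.*
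3. *(Replication) If $w'$ is the posterior from an independent copy of the sample, then $w'_G\le w_G^2\,M^{s+o_P(1)}$.*

By Proposition 2, condition (2) holds whenever $\mathcal N(d)\le M^{s+o_P(1)}$ for some sequence $d$ with $d^2/N\to\infty$.

When $s=0$, the models are distinguishable, and no misspecification allowed by the proposition can sustain a reading above one-half. Part 3 shows that a positive reading then comes with instability. A typical model with probability $1/k$ in one sample receives at most about $1/k^2$ in another.

### 3.3 One Omitted Factor Attains the Bound

**Proposition 5.** *(Sharpness) Fix $s\in[0,1)$. For each $K$, there are $2K$ linearly independent factors on $n=2K+2$ assets, arranged in $K$ categories of two, with the following property. Compare the $M=2^K$ models that take exactly one factor from each category. Use equal prior probabilities, the mixture of $g$-priors, and the true covariance. There are two i.i.d. Gaussian economies, both satisfying the hypotheses of Proposition 4 as $K\to\infty$, such that:*

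1. *In the first, the true SDF is a listed model, and $\mathcal E\le s+o_P(1)$.*
2. *In the second, the true SDF contains one additional, omitted factor, and $\mathcal E\to(1+s)/2$ in probability.*

In the construction, the fitted models lie near a circle, and the omitted factor moves the truth to its center. All models are then equally wrong. Sampling noise selects an arc containing about $M^{(1+s)/2}$ of them. Without that noise, the posterior would be asymptotically uniform, so some condition like Assumption 2 is needed. The construction is extremal rather than calibrated: it uses nearly collinear factors and very long samples.

## 4 Conclusions

Under bounded curvature, and with dimension and Fisher information of order $\log M$, misspecification can asymptotically carry posterior entropy at most halfway from its correctly specified benchmark to its maximum. One omitted factor can carry it exactly that far. A reading well above one-half is therefore evidence that the fitted models are hard to distinguish. A reading of one-half or less may be due entirely to misspecification. Whether the constant can be lowered for the unrestricted list of all factor subsets remains open.

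## References

Artstein-Avidan, S., B. Klartag, C. Schütt, and E. Werner (2012): "Functional affine-isoperimetry and an inverse logarithmic Sobolev inequality," *Journal of Functional Analysis*, 262, 4181–4204.

Barillas, F., and J. Shanken (2018): "Comparing asset pricing models," *Journal of Finance*, 73, 715–754.

Berk, R. H. (1966): "Limiting behavior of posterior distributions when the model is incorrect," *Annals of Mathematical Statistics*, 37, 51–58.

Bobkov, S., and M. Madiman (2011): "Concentration of the information in data with log-concave distributions," *Annals of Probability*, 39, 1528–1543.

Bryzgalova, S., J. Huang, and C. Julliard (2023): "Bayesian solutions for the factor zoo: We just ran two quadrillion models," *Journal of Finance*, 78, 487–557.

Chu, Y., and M. Raginsky (2026): "Upper and lower bounds on expected soft maxima of Gaussian processes," arXiv:2606.22611.

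Efron, B. (1978): "The geometry of exponential families," *Annals of Statistics*, 6, 362–376.

Fathi, M. (2018): "A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure," *Electronic Communications in Probability*, 23.

Fradelizi, M., M. Madiman, and L. Wang (2016): "Optimal concentration of information content for log-concave densities," in *High Dimensional Probability VII*, 45–60.

Gross, L. (1975): "Logarithmic Sobolev inequalities," *American Journal of Mathematics*, 97, 1061–1083.

Huang, J., and R. Shi (2024): "Model uncertainty in the cross section," working paper.

Huggins, J. H., and J. W. Miller (2023): "Reproducible model selection using bagged posteriors," *Bayesian Analysis*, 18, 79–104.

"Integrated minimum mean-square error and entropic optimal transport" (2027), arXiv:2612.49174.

Kleijn, B. J. K., and A. W. van der Vaart (2006): "Misspecification in infinite-dimensional Bayesian statistics," *Annals of Statistics*, 34, 837–877.

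Liang, F., R. Paulo, G. Molina, M. A. Clyde, and J. O. Berger (2008): "Mixtures of g priors for Bayesian variable selection," *Journal of the American Statistical Association*, 103, 410–423.

Liu, J. (2026): "Two-sided bounds for entropic optimal transport via a rate-distortion integral," arXiv:2604.14061.

Oelrich, O., S. Ding, M. Magnusson, A. Vehtari, and M. Villani (2020): "When are Bayesian model probabilities overconfident?" arXiv:2003.04026.

Yang, Z., and T. Zhu (2018): "Bayesian selection of misspecified models is overconfident and may cause spurious posterior probabilities for phylogenetic trees," *Proceedings of the National Academy of Sciences*, 115, 1854–1859.

Zadik, I. (2026): "A Bayesian proof and interpretation of Talagrand's majorizing measure theorem," arXiv:2605.30321.

Zellner, A. (1986): "On assessing prior distributions and Bayesian regression analysis with g-prior distributions," in *Bayesian Inference and Decision Techniques*, 233–243.

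## Appendix A Proofs

Write $\varphi$ for the standard normal density on $\mathbb R^n$, $h$ for differential entropy, $\mathrm{KL}$ for relative entropy, and $W_2$ for the quadratic Wasserstein distance. We use three published inequalities.

**(F)** (Fathi, 2018.) If $\mu_1,\mu_2$ have finite second moments and $\mu_1$ has mean zero, then

$$
W_2^2(\mu_1,\mu_2)\le2\,\mathrm{KL}(\mu_1\|\varphi)+2\,\mathrm{KL}(\mu_2\|\varphi).
$$

**(G)** (Gross, 1975.) If $q=r\varphi$ is a density with $r$ positive and $C^1$, then $\mathrm{KL}(q\|\varphi)\le\frac12\int|\nabla\log r|^2q$.

**(C)** (Fradelizi, Madiman, and Wang, 2016, sharpening Bobkov and Madiman, 2011.) If $X$ has density proportional to $e^{-\Phi}$ on $\mathbb R^n$ with $\Phi$ convex, then for $t<1$,

$$
\log\mathbb E\,e^{t(\Phi(X)-\mathbb E\Phi(X))}\le-n\,[t+\log(1-t)].
$$

The right side is at most $nt^2$ when $|t|\le1/2$.

### A.1 Proof of Proposition 1

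Under the $g$-prior, $\nabla^2\ell_\gamma=cP_\gamma$.

For the mixture, put $Q=|P_\gamma y|^2$ and $\alpha=p_\gamma/2+1$. Let $V=1-c$ have its posterior density, proportional to $v^{\alpha-1}e^{-Qv/2}$ on $(0,1)$. In this proof, moments refer to that density. Differentiation gives

$$
m_\gamma=(1-\mathbb EV)P_\gamma y,\qquad
\nabla^2\ell_\gamma=(1-\mathbb EV)P_\gamma+\operatorname{var}(V)\,P_\gamma yy^\top P_\gamma .
$$

For a smooth function $\psi$, integrating the derivative of $v^\alpha e^{-Qv/2}\psi(v)$ shows that

$$
\mathbb E\left[(\alpha-QV/2)\psi(V)+V\psi'(V)\right]\ge0\quad\text{whenever }\psi(1)\ge0 .
$$

Taking $\psi=1$ gives $Q\,\mathbb EV\le p_\gamma+2$, which is the bound on $|m_\gamma-P_\gamma y|$. Taking $\psi(v)=v-\mathbb EV$ gives $Q\operatorname{var}(V)\le2\,\mathbb EV$. The Hessian is therefore positive semidefinite, with largest eigenvalue at most $1+\mathbb EV\le2$. ∎

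### A.2 Proof of Proposition 2

Let $\widehat G$ index the point $\sqrt\kappa\,m_\gamma$ nearest to $\sqrt\kappa\,m_{G'}+Z'$. A given model at distance more than $d$ from $m_{G'}$ is chosen with probability at most $e^{-\kappa d^2/8}$. So the event $\{|m_{\widehat G}-m_{G'}|>d\}$ has probability at most $Me^{-\kappa d^2/8}$. Off this event, $\widehat G$ leaves at most $\mathcal N(d)$ possibilities for $G'$. Conditioning on the indicator of the event costs at most $\log 2$, so

$$
H(G'\mid\widehat G)\le\log2+\log\mathcal N(d)+Me^{-\kappa d^2/8}N .
$$

Since $\widehat G$ is a function of the new observation, the result follows. ∎

### A.3 Proof of Proposition 3

The notation introduced here is also used in Section A.4.

We first isolate a nearly Gaussian part of the noise. Under Assumption 2, draw a standard normal $Z$ independent of the data, and set $u=y-\sqrt\kappa Z$. In the second case of the proposition, $u$ and $Z$ are given. In both cases, put $U=(u,W)$.

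Given $U$, the vector $Z$ has density $q=r\varphi$. In the first case $r(z)\propto f(u+\sqrt\kappa z\mid W)$, and in the second $r=1$. The density $q$ has finite second moments, because $|z|^2\varphi(z)$ is bounded and $f$ is integrable. Let

$$
\iota=\mathbb E|\nabla\log r(Z)|^2 .
$$

This equals $\kappa\mathcal J$ in the first case and zero in the second. By (G),

$$
\mathbb E\,\mathrm{KL}(q\|\varphi)\le\iota/2.\tag{A.1}
$$

Given the data and $Z$, draw $G$ from $w$. For fixed $U$, regard $w_\gamma$ as a function of $z$ through $y=u+\sqrt\kappa z$. Define

$$
v_\gamma=\int qw_\gamma,\qquad q_\gamma=\frac{qw_\gamma}{v_\gamma},\qquad
\Phi_\gamma(z)=\frac{|z|^2}{2}-\log w_\gamma .
$$

Thus $v$ is the law of $G$ given $U$, and $q_\gamma$ is the density of $Z$ given $U$ and $G=\gamma$. Write $\mathbb E_\gamma$ for expectation under $q_\gamma$, and let $\bar z_\gamma=\mathbb E_\gamma Z$.

Put $A_\gamma=\nabla^2\ell_\gamma$ and $\bar A=\sum_\gamma w_\gamma A_\gamma$. Let $C$ be the covariance matrix of the vectors $m_\gamma$ under the weights $w$. Differentiating in $z$ gives

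$$
\nabla^2\Phi_\gamma=I+\kappa C+\kappa(\bar A-A_\gamma)\succeq(1-\kappa L)(I+\kappa C).\tag{A.2}
$$

Hence $\Phi_\gamma$ is strongly convex. Its gradient grows at most linearly, and its Hessian at most quadratically.

**Lemma A.1.** *For almost every $U$ and every $\gamma$,*

$$
\mathbb E_\gamma\log\det\nabla^2\Phi_\gamma\le
2\,\mathrm{KL}(q_\gamma\|\varphi)
+\mathbb E_\gamma\left[n-|Z|^2+\langle Z-\bar z_\gamma,\nabla\log r\rangle\right].
$$

*Proof.* Take $U$ with $\int|\nabla\log r|^2q<\infty$. Then $\mathrm{KL}(q\|\varphi)<\infty$ by (G). Since $q_\gamma\le q/v_\gamma$, all the integrals below are finite.

Apply (F) to the laws of $Z-\bar z_\gamma$ and $\nabla\Phi_\gamma(Z)$ under $q_\gamma$. This coupling is optimal, because it is given by the gradient of a convex function. The map $\nabla\Phi_\gamma$ is a diffeomorphism, so the two laws have entropies $h(q_\gamma)$ and $h(q_\gamma)+\mathbb E_\gamma\log\det\nabla^2\Phi_\gamma$. For any random vector $X$ with a density,

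$$
\mathrm{KL}(X\|\varphi)=-h(X)+\tfrac n2\log2\pi+\tfrac12\mathbb E|X|^2.\tag{A.3}
$$

The second moments cancel in (F), leaving

$$
2h(q_\gamma)+\mathbb E_\gamma\log\det\nabla^2\Phi_\gamma
\le n\log2\pi+\mathbb E_\gamma\langle Z-\bar z_\gamma,\nabla\Phi_\gamma\rangle .
$$

Now $\nabla\log q_\gamma=\nabla\log r-\nabla\Phi_\gamma$. Integration by parts is valid because $\int(1+|z|)|\nabla q_\gamma|<\infty$, and it gives

$$
\mathbb E_\gamma\langle Z-\bar z_\gamma,\nabla\Phi_\gamma\rangle
=n+\mathbb E_\gamma\langle Z-\bar z_\gamma,\nabla\log r\rangle .
$$

Eliminating $h(q_\gamma)$ by (A.3) proves the lemma. ∎

**Lemma A.2.** *With $x=\kappa L<1$,*

$$
\sum_\gamma w_\gamma\log\det\nabla^2\Phi_\gamma\ge\log\det(I+\kappa C)-\frac{x^2n}{8(1-x)}.
$$

*Proof.* Put

$$
\Delta_\gamma=\kappa(I+\kappa C)^{-1/2}(\bar A-A_\gamma)(I+\kappa C)^{-1/2}.
$$

Then $\sum_\gamma w_\gamma\Delta_\gamma=0$, and every eigenvalue of $\Delta_\gamma$ is at least $-x$. Since $A_\gamma^2\preceq LA_\gamma$,

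$$
\sum_\gamma w_\gamma\operatorname{tr}\Delta_\gamma^2
\le\kappa^2\sum_\gamma w_\gamma\operatorname{tr}(A_\gamma-\bar A)^2
\le\kappa^2\operatorname{tr}(L\bar A-\bar A^2)\le\frac{x^2n}{4}.
$$

Apply the inequality $\log(1+t)\ge t-t^2/(2(1-x))$, valid for $t\ge-x$, to the eigenvalues of $\Delta_\gamma$. ∎

**Lemma A.3.** *Let $C_a$ be the covariance of the $m_\gamma$ under a probability vector $a$. For every $\kappa>0$,*

$$
H(a)\le\tfrac12\log\det(I+\kappa C_a)+N\mathcal R_\kappa(a).
$$

*Proof.* The difference $H(a)-N\mathcal R_\kappa(a)$ equals $h(\sqrt\kappa\,m_{G'}+Z')-h(Z')$. The Gaussian law maximizes entropy for a given covariance. ∎

We now prove the proposition. Put $I_0=H(\bar w)-\mathbb EH(w)$, so that $I_0\le N$. The chain rule, (A.1), and concavity of $H$ give

$$
D:=\mathbb E\,\mathrm{KL}(q_G\|\varphi)
=\mathbb E\,\mathrm{KL}(q\|\varphi)+\mathbb EH(v)-\mathbb EH(w)\le I_0+\iota/2 .
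$$

Average Lemma A.1 over $G$ and $U$. Since $\nabla\log r=\nabla\log q+z$, integration by parts gives

$$
\int\left[n-|z|^2+\langle z,\nabla\log r\rangle\right]q=0 .
$$

Also $|\bar z_\gamma|^2\le2\,\mathrm{KL}(q_\gamma\|\varphi)$, by the entropy variational inequality applied to a linear function. The Cauchy–Schwarz inequality then yields

$$
\tfrac12\mathbb E\log\det\nabla^2\Phi_G\le D+\tfrac12\sqrt{2D\iota}
\le I_0+\iota+\sqrt{\iota N/2}.
$$

Combining this with Lemma A.2, and with Lemma A.3 for $a=w$, we obtain

$$
\mathbb EH(w)-N\,\mathbb E\mathcal R_\kappa(w)
\le H(\bar w)-\mathbb EH(w)+\frac{x^2n}{16(1-x)}+\iota+\sqrt{\iota N/2}.
$$

Rearranging and dividing by $2N$ gives (1). ∎

### A.4 Proof of Proposition 4

Fix $\delta\in(0,1)$ and $\kappa\in(0,1/4]$ with $\kappa L\le1/2$. Below, the constants in $O(\cdot)$ do not depend on $\kappa$ or $\delta$. Terms $o(N)$ refer to $M\to\infty$ with both held fixed. Note that $\iota=O(\kappa N)$. Put $\xi=\log(1/w_G)$.

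*Step 1: $\xi$ is nearly determined by $(U,G)$.* Let $\varphi_\gamma$ be the density proportional to $\varphi w_\gamma$, that is, to $e^{-\Phi_\gamma}$. Put $\eta_\gamma=\int\Phi_\gamma\varphi_\gamma-n/2$.

Apply the chain rule to the joint densities $q(z)w_\gamma(z)$ and $\varphi(z)w_\gamma(z)$. It gives

$$
\sum_\gamma v_\gamma\,\mathrm{KL}(q_\gamma\|\varphi_\gamma)\le\mathrm{KL}(q\|\varphi).
$$

By (C) with $t=\pm\sqrt\kappa$ and the entropy variational inequality,

$$
\sqrt\kappa\;\mathbb E_\gamma\left|\Phi_\gamma-\eta_\gamma-n/2\right|
\le\mathrm{KL}(q_\gamma\|\varphi_\gamma)+\log2+n\kappa .
$$

We have $\Phi_G(Z)=|Z|^2/2+\xi$. Unconditionally $Z$ is standard normal, so $\mathbb E\big||Z|^2-n\big|\le\sqrt{2n}$. Averaging and using (A.1),

$$
\mathbb E|\xi-\eta_G|\le O(\sqrt\kappa N)+o(N).\tag{A.4}
$$

Define

$$
Y=2\xi+\log v_G-sN,\qquad B=\{\gamma:2\eta_\gamma+\log v_\gamma-sN>0\}.
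$$

The set $B$ depends only on $U$. Write $1_B$ for the indicator of $G\in B$. Replacing $\xi$ by $\eta_G$ and then back again gives

$$
\mathbb E[Y_+]\le\mathbb E[Y1_B]+4\,\mathbb E|\xi-\eta_G|.\tag{A.5}
$$

*Step 2: Lemma A.1 on the set $B$.* Multiply that lemma by $v_\gamma$, sum over $\gamma\in B$, and average over $U$. We use the identity

$$
\mathrm{KL}(q_\gamma\|\varphi)=\mathbb E_\gamma[\log r+\log w_\gamma-\log v_\gamma]
$$

and three estimates.

- Since $r\log r\ge-1/e$, (A.1) gives $\mathbb E(\log r(Z))_+\le\iota/2+1/e$.
- Since $\bar z_G=\mathbb E[Z\mid U,G]$, we have $\mathbb E|\langle Z-\bar z_G,\nabla\log r\rangle|\le\sqrt{n\iota}$.
- By (A.2), $\log\det\nabla^2\Phi_G\ge\log\det(I+\kappa C)-2n\kappa L$.

Together with the bound on $\mathbb E\big||Z|^2-n\big|$, they yield

$$
\mathbb E\left[1_B(\xi+\log v_G)\right]+\tfrac12\mathbb E\left[1_B\log\det(I+\kappa C)\right]
\le O(\sqrt\kappa N)+o(N).\tag{A.6}
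$$

*Step 3: Lemma A.3 on the set $B$.* Condition on the data and $Z$. Let $\beta=\sum_{\gamma\in B}w_\gamma$. If $\beta>0$, let $a$ be $w$ conditioned on $B$. Then

$$
\sum_{\gamma\in B}w_\gamma\log\frac1{w_\gamma}=\beta H(a)+\beta\log\frac1\beta .
$$

The last term is at most $1/e$. If $\beta<\delta$, then $\beta H(a)\le\delta N$. If $\beta\ge\delta$, then $\delta C_a\preceq\beta C_a\preceq C$. In that case Lemma A.3, applied with $\kappa\delta$, gives

$$
H(a)\le\tfrac12\log\det(I+\kappa C)+N\overline{\mathcal R}_{\kappa\delta}.
$$

By (2) and boundedness, $\mathbb E(\overline{\mathcal R}_{\kappa\delta}-s)_+\to0$. Therefore

$$
\mathbb E\left[1_B(\xi-sN)\right]\le\tfrac12\mathbb E\left[1_B\log\det(I+\kappa C)\right]+\delta N+o(N).\tag{A.7}
$$

*Step 4: conclusion.* Add (A.6) and (A.7). The determinant terms, which are finite by (A.6), cancel. With (A.4) and (A.5), this gives

$$
\mathbb E[Y_+]\le O(\sqrt\kappa N)+\delta N+o(N).
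$$

Since $\mathbb E[\bar w_G/v_G]=1$, we have $\mathbb E(\log(\bar w_G/v_G))_+\le1$. So we may replace $v_G$ by $\bar w_G$ in $Y$. The resulting variable does not depend on $\kappa$ or $\delta$. Letting $M\to\infty$ and then $\kappa,\delta\to0$ proves (3).

Next, $\mathbb E[1/(M\bar w_G)]=1$, so $\mathbb E(\log(1/\bar w_G)-N)_+\le1$. Together with (3), this gives

$$
\mathbb E\left(\xi-\tfrac{1+s}{2}N\right)_+=o(N).\tag{A.8}
$$

Because $H(w)=\mathbb E[\xi\mid\text{data}]$, Jensen's inequality proves part 1.

By (A.8) and Markov's inequality, the models with $w_\gamma<M^{-(1+s)/2-\varepsilon}$ have total posterior probability tending to zero in mean. There are at most $M^{(1+s)/2+\varepsilon}$ other models, which proves part 2.

Finally, $\mathbb E[w'_G/\bar w_G]=1$, so $\log w'_G\le\log\bar w_G+O_P(1)$. Combining this with (3) proves part 3. ∎

### A.5 Proof of Proposition 5

*Step 1: reflections that generate a circle.* Let $M=2^K$ and $\rho=M^{1-s}N$. Label $M$ equally spaced points on the circle of radius $\rho$ in $\mathbb R^2$ by the integers modulo $M$. Let $\omega_0$ be the point with label $0$.

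For $l=1,\dots,K$, choose a unit vector $b_l$ such that the reflection $I-2b_lb_l^\top$ sends label $j$ to label $2^l-1-j$. For $\gamma\in\{0,1\}^K$, define

$$
\omega_l=\omega_{l-1}-2\gamma_l\langle b_l,\omega_{l-1}\rangle b_l,\qquad
\theta_\gamma=\omega_0-\omega_K .
$$

By induction, as $(\gamma_1,\dots,\gamma_l)$ varies, $\omega_l$ takes each of the labels $0,\dots,2^l-1$ exactly once. So the $\theta_\gamma$ are $M$ equally spaced points on the circle with center $\omega_0$ and radius $\rho$. Also $\theta_0=0$.

Two of these points at cyclic label distance $j$ are at least $4\rho j/M$ apart. Hence

$$
\#\{\gamma':|\theta_\gamma-\theta_{\gamma'}|\le4N\}\le3M^s\quad\text{for every }\gamma.\tag{A.9}
$$

*Step 2: factors that implement the reflections.* Let returns have identity covariance on $\mathbb R^K\times\mathbb R^2\times\mathbb R^K$. For $\delta>0$, category $i$ consists of the two portfolios

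$$
x_{i,0}=(e_i,\,0,\,0),\qquad
x_{i,1}=\Big(e_i+2\sum_{l>i}\langle b_l,b_i\rangle e_l,\ \ \delta b_i,\ \ \delta^2e_i\Big).
$$

The third and first blocks show that these $2K$ vectors are linearly independent. Model $\gamma$ uses $x_{1,\gamma_1},\dots,x_{K,\gamma_K}$.

Define $\lambda\in\mathbb R^K$ by $\lambda_l=2\langle b_l,\omega_0\rangle$. It is nonzero, because the first reflection moves $\omega_0$. For a given $\gamma$, put $\lambda'_l=2\langle b_l,\omega_{l-1}\rangle$. Since $\omega_{l-1}=\omega_0-\sum_{i<l}\gamma_i\lambda'_ib_i$, we have

$$
\lambda'_l+2\sum_{i<l}\gamma_i\langle b_l,b_i\rangle\lambda'_i=\lambda_l .
$$

For fixed $K$, it follows that

$$
\delta^{-1}\sum_l\lambda'_l\,x_{l,\gamma_l}=\left(\lambda/\delta,\ \theta_\gamma,\ O(\delta)\right).\tag{A.10}
$$

Choose expected returns so that

$$
y=(\lambda/\delta,\,\mu,\,0)+(z_1,z,z_3),
$$

where $(z_1,z,z_3)$ is standard normal. Taking $T$ large keeps Sharpe ratios bounded. In the first economy $\mu=0$, so the true SDF is model $\gamma=0$. In the second $\mu=\omega_0$, which adds the single omitted factor $(0,\omega_0,0)$. In both, $\mathcal J=n=O(N)$ and $L=2$.

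Fix $K$ and let $\delta\to0$. The first blocks of each model's factors form a unit triangular matrix. So $P_\gamma$ converges to the projection onto the first block. By (A.10),

$$
(I-P_\gamma)y\to(0,\ \mu+z-\theta_\gamma,\ z_3).
$$

Moreover $|y|\to\infty$, and $Q_\gamma:=|P_\gamma y|^2=|y|^2-|(I-P_\gamma)y|^2$. As $Q_\gamma\to\infty$,

$$
\mathrm{BF}_\gamma\sim\Gamma(K/2+1)\,e^{Q_\gamma/2}(Q_\gamma/2)^{-K/2-1}.
$$

Using also Proposition 1, we obtain, almost surely,

$$
w_\gamma\to w^*_\gamma\propto e^{-|\mu+z-\theta_\gamma|^2/2},\qquad
|m_\gamma-m_{\gamma'}|\to|\theta_\gamma-\theta_{\gamma'}| .
$$

For each $K$, choose $\delta$ so small that two things hold in both economies with probability at least $1-1/K$. First, $|H(w)-H(w^*)|\le1$. Second, all pairwise distances are within $N$ of their limits.

On that event, (A.9) gives $\mathcal N(N)\le3M^s$. Proposition 2 with $d=N$ then gives condition (2). So Proposition 4 applies to both economies.

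*Step 3: the two entropies.* Work on the event $|z|\le N$, whose probability tends to one.

Suppose that $\mu=0$. Every model with $|\theta_\gamma|>4N$ has $w^*_\gamma/w^*_0\le e^{-4N^2}$. By (A.9), there are at most $3M^s$ other models. Hence

$$
H(w^*)\le\log(3M^s)+\log2+Me^{-4N^2}N=sN+O(1).
$$

This proves part 1.

Suppose that $\mu=\omega_0$. Then $w^*_\gamma\propto e^{-\langle z,\omega_K\rangle}$, where $\omega_K$ depends on $\gamma$. Consider the points $\omega_K$ within angle $(\rho N)^{-1/2}$ of the direction $-z$. Since $1-\cos t\le t^2/2$, each has weight at least $e^{-1/2}$ times the largest weight. Their number is at least

$$
k=\frac{M}{\pi\sqrt{\rho N}}-1=\frac{M^{(1+s)/2}}{\pi N}-1 .
$$

Therefore

$$
H(w^*)\ge-\log\max_\gamma w^*_\gamma\ge\log k-\tfrac12=\tfrac{1+s}{2}N-O(\log N).
$$

Proposition 4 supplies the matching upper bound, which proves part 2. ∎
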